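# Dimension-Free Sparse Elliptical Component Analysis: Optimal Rate below the $s^2\log d$ Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate an $s$-sparse leading eigenvector of the scatter matrix $\Sigma$ of a $d$-dimensional elliptical distribution from $n$ observations. The computationally efficient elliptical component analysis (ECA) of Han and Liu has error $\sqrt{s\log d/n}$ when $s^2\log d/n\to0$ and the spectrum of $\Sigma$ meets several conditions. We improve the rate and the scaling, and assume only an eigengap. Let $r\le d$ be the effective rank of $\Sigma$ and $\gamma$ its relative eigengap. For each integer $1\le t\le s$, we give a semidefinite program of size $(d\log(nd))^{O(t)}$ that attains the rate $\gamma^{-1}\sqrt{s\log(1+r/s)/n}$ once
$$n\ \gtrsim\ \gamma^{-2}\,\frac{s^2}{t}\log\Big(1+\frac{tr}{s^2}\Big).$$
The rate is minimax optimal for $\gamma\le1/2$ and $r,s\ge2$. No moment, condition number, spiked structure or minimum signal is assumed. For general $\Sigma$, the scaling improves on the best polynomial-time guarantee known to us even for Gaussian data. We also obtain dimension-free rates for non-sparse and combinatoric ECA.

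## 1 Introduction

Principal component analysis (PCA) is often applied to data that are both high dimensional and heavy-tailed. A standard model for such data takes $X_1,\dots,X_n\in\mathbb R^d$ to be independent draws from an elliptical distribution with scatter matrix $\Sigma$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $u_1,\dots,u_d$. The goal is to estimate $u_1$, usually when it has at most $s$ nonzero entries.

Han and Liu (2013) proposed elliptical component analysis (ECA), which works with the multivariate Kendall's tau matrix. Put $r=\operatorname{Tr}(\Sigma)/\lambda_1$. They obtained the rate $\sqrt{r\log d/n}$ without sparsity, and $\sqrt{s\log(ed/s)/n}$ by exhaustive search. Their Theorem 5.4 gives $\sqrt{s\log d/n}$ in polynomial time, provided $s^2\log d/n\to0$.

These results leave three problems. First, the spectrum is restricted. For example, Theorem 5.4 in effect needs the average nonzero eigenvalue to be comparable to the smallest one. Secondly, all three rates grow with $d$ even when $r$ stays fixed. Thirdly, the efficient method needs $s^2\log d$ observations. The third problem also arises for Gaussian data, where the polynomial-time methods known to improve this scaling are analyzed under the spiked model $\Sigma=I_d+\beta u_1u_1^T$.

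This paper addresses all three. The answers involve the relative eigengap $\gamma=(\lambda_1-\lambda_2)/\lambda_1$ and the function
$$\phi(k):=k\log(1+r/k),\qquad k\ge1. \tag{1.1}$$
For every continuous elliptical distribution with $\gamma>0$, we prove the following.

(i) Non-sparse ECA has error $O_P(\gamma^{-1}\sqrt{r/n})$.

(ii) Combinatoric sparse ECA has error $O_P(\gamma^{-1}\sqrt{\phi(s)/n})$, and there is a matching minimax lower bound.

(iii) For each $1\le t\le s$, a single semidefinite program attains the rate in (ii) once $n\ge C\gamma^{-2}\phi(s^2/t)$. It is solvable in polynomial time for each fixed $t$.

Part (iii), stated as Theorem 5.3, is the main result. Table 1 compares it with earlier guarantees.

Table 1: Guarantees for a sparse leading eigenvector when $\gamma$ is a constant. Constant factors are omitted. The last two methods take polynomial time for fixed $t$, and the others take polynomial time.

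| | distribution | $\Sigma$ | sample size | squared error |
|---|---|---|---|---|
| Han and Liu (2013) | elliptical | restricted spectrum | $s^2\log d$ | $s\log d/n$ |
| Wang, Lu and Liu (2014) | subgaussian | general | $s^2\log d$ | $s\log d/n$ |
| Kumar et al. (2026) | subgaussian | general | $s^2\log s\log d$ | small constant |
| Novikov (2023) | Gaussian | spiked | $\frac{s^2}{t}\log\big(2+\frac{td}{s^2}(1+\frac dn)\big)$ | small constant |
| Theorem 5.3 | elliptical | general | $\frac{s^2}{t}\log\big(1+\frac{tr}{s^2}\big)$ | $s\log(1+r/s)/n$ |

### 1.1 Related Works

For general covariance matrices, the relaxation of d'Aspremont et al. (2007) was analyzed by Vu et al. (2013) and Wang, Berthet and Samworth (2016). Wang, Lu and Liu (2014) reach the rate $\sqrt{s\log d/n}$ by adding a nonconvex second stage. Kumar et al. (2026) give a faster combinatorial method, and show that several methods designed for the spiked model fail outside it. All these guarantees need $n\gtrsim s^2\log d$. Cifuentes and Li (2026) study another semidefinite formulation and its relaxation gap. Minimax rates in terms of $d$ are due to Vu and Lei (2012, 2013) and Cai, Ma and Wu (2013). Feng (2026) surveys later work on elliptical PCA.

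In the Gaussian spiked model, Deshpande and Montanari (2016) reduced the logarithmic factor by covariance thresholding. d'Orsi et al. (2020) turned thresholding into a certificate for the basic relaxation, and also studied sum-of-squares relaxations. Ding et al. (2019) and Holtzman, Soffer and Vilenchik (2020) traded running time for sample size. Novikov (2023) combined the two gains, using the seeding idea of Alon, Krivelevich and Sudakov (1998). His is the closest earlier result, and the form of our sample size condition comes from it.

We borrow the thresholding decomposition from this line of work, and the use of a few seed coordinates to select a small submatrix. For general $\Sigma$, the selection has to be made from the noise matrix, which is not observed. We therefore use seeds only in the analysis, and design the program so that this analysis applies to all its feasible points. The program combines Maurey's sampling argument with conditioning in lift-and-project hierarchies, as in Feige and Krauthgamer (2003) and Barak, Raghavendra and Steurer (2011).

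### 1.2 Notation

A vector is $k$-sparse if it has at most $k$ nonzero entries, and $\mathbb S_k$ is the set of $k$-sparse unit vectors in $\mathbb R^d$. We write $\|v\|$ for the Euclidean norm. For matrices, $\|\cdot\|_2$, $\|\cdot\|_{\mathsf F}$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius and entrywise maximum norms, and $\circ$ is the entrywise product. For an integer $k\ge1$ and any $W\in\mathbb R^{d\times d}$, define
$$\|W\|_{[k]}:=\max_{x,y\in\mathbb S_k}x^TWy,\qquad 
\mathcal N_k(W):=\|W\|_{[k]}+\min_{W=W'+W''}\big(\sqrt k\,\|W'\|_{\max}+\|W''\|_2\big).$$
Then $\mathcal N_k$ is a norm, it is invariant under transposition, and $\mathcal N_k(W)\le2\|W\|_2$.

The symbols $C,c$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. The function $\phi$ is increasing and satisfies
$$\phi(2k)\le2\phi(k),\qquad \max\{(k\wedge r)\log2,\ \log(1+r)\}\le\phi(k)\le r. \tag{1.2}$$
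Throughout, $n,d\ge2$, $1\le s\le d$ and $\alpha\in(0,1)$.

### 1.3 Paper Organization

Section 2 gives the model and an eigengap bound. Sections 3 and 4 treat non-sparse and combinatoric ECA. Section 5 presents the semidefinite program and the main theorem. The proofs are in Appendix A.

## 2 Background

### 2.1 Elliptical Distribution

We write $X\sim EC_d(\mu,\Sigma,\xi)$ if $X$ has the law of $\mu+\xi A_0U$. Here $A_0$ has full column rank, $A_0A_0^T=\Sigma\ne0$, $U$ is uniform on a unit sphere, and $\xi\ge0$ is independent of $U$. We assume that $X$ is continuous, meaning that $\mathbb P(X=\widetilde X)=0$ for an independent copy $\widetilde X$. The matrix $\Sigma$ may be singular, and $\xi$ need not have any moment. The observations $X_1,\dots,X_n$ are independent copies of $X$.

### 2.2 Multivariate Kendall's tau

The sample and population matrices are
$$\widehat K:=\binom n2^{-1}\sum_{i<i'}\frac{(X_i-X_{i'})(X_i-X_{i'})^T}{\|X_i-X_{i'}\|^2},\qquad K:=\mathbb E\widehat K .$$
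The difference $X-\widetilde X$ is the image under $A_0$ of a spherically symmetric vector with no atom at zero. Hence each summand has the law of $ZZ^T/\|Z\|^2$ with $Z\sim N_d(0,\Sigma)$.

It is known that $K$ has the same eigenvectors as $\Sigma$, in the same order (Han and Liu, 2013, Proposition 2.1). Let $\kappa_1\ge\dots\ge\kappa_d$ be its eigenvalues. The next bound follows from the integral representation of Dürre, Tyler and Vogel (2016).

**Proposition 2.1.** For every $\Sigma$ and every $j<d$,
$$\frac1{r+2}\le\kappa_1\le\frac1r,\qquad \kappa_j-\kappa_{j+1}\ge\frac{\lambda_j-\lambda_{j+1}}{3\operatorname{Tr}(\Sigma)}.$$

In particular, $\kappa_1-\kappa_2\ge\gamma/(3r)$, however small $\gamma$ is.

## 3 ECA: Non-Sparse Setting

All our upper bounds rest on one concentration inequality.

**Theorem 3.1.** For every integer $k\ge1$, with probability at least $1-\alpha$,
$$\mathcal N_k(\widehat K-K)\le\frac Cr\left(\sqrt{\frac{\phi(k)+\log(1/\alpha)}n}+\frac{\phi(k)+\log(1/\alpha)}n\right).$$

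The case $k=d$ controls the spectral norm and gives the following rate.

**Corollary 3.1.** If $\gamma>0$, then with probability at least $1-\alpha$, a leading eigenvector $\widehat u$ of $\widehat K$ satisfies
$$|\sin\angle(\widehat u,u_1)|\le\frac C\gamma\sqrt{\frac{r+\log(1/\alpha)}n}.$$

**Remark 3.2.** This removes the factor $\log d$ from Theorem 3.1 and Corollary 3.1 of Han and Liu (2013). The spectral norm bound has the same form as that of Koltchinskii and Lounici (2017) for Gaussian sample covariance matrices.

## 4 Sparse ECA via a Combinatoric Program

Let $\widehat u_s$ maximize $v^T\widehat Kv$ over $v\in\mathbb S_s$.

**Theorem 4.1.** If $u_1$ is $s$-sparse and $\gamma>0$, then with probability at least $1-\alpha$,
$$|\sin\angle(\widehat u_s,u_1)|\le\frac C\gamma\sqrt{\frac{s\log(1+r/s)+\log(1/\alpha)}n}.$$

Compared with Corollary 4.1 of Han and Liu (2013), the dimension is replaced by $r$ and the smallest nonzero eigenvalue no longer appears. That eigenvalue can inflate their bound by a factor of order $r$.

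The rate is sharp. The proof applies the usual packing argument, as in Vu and Lei (2012), in a lower dimension.

**Proposition 4.2.** Let $s\ge2$, $2\le r_0\le d$ and $0<\gamma_0\le1/2$. Over the laws $N_d(0,\Sigma)$ with $u_1\in\mathbb S_s$, $r\le r_0$ and $\gamma\ge\gamma_0$,
$$\inf_{\widehat u}\sup_\Sigma\ \mathbb E|\sin\angle(\widehat u,u_1)|\ge c\min\left\{1,\ \frac1{\gamma_0}\sqrt{\frac{s\log(1+r_0/s)}n}\right\}.$$

## 5 Sparse ECA via a Computationally Efficient Program

Principal subspaces need no extra work, so we include them. Fix $1\le m<d$ and set
$$\Pi:=\sum_{l\le m}u_lu_l^T,\qquad \gamma_m:=(\lambda_m-\lambda_{m+1})/\lambda_1.$$
In this section we assume that $\gamma_m>0$ and that $u_1,\dots,u_m$ are supported on a common unknown set $S$ with $|S|\le s$.

### 5.1 A Semidefinite Hierarchy

An $s$-sparse vector $x$ is the mean of a random $1$-sparse vector $a$ with $\mathbb Ea_j^2=sx_j^2$ for every $j$. We relax the joint law of $2t$ independent copies of such a vector.

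Call a law $\pi$ of finitely valued random vectors $(a_1,\dots,a_{2t})$ *admissible* if it is exchangeable and, for each value $b$ of $(a_3,\dots,a_{2t})$, the matrix $[\pi(a,a',b)]_{a,a'}$ is positive semidefinite. Mixtures of i.i.d. laws are admissible. Put $M(\pi):=\mathbb E_\pi a_1a_2^T$, which is then positive semidefinite.

Let $e_1,\dots,e_d$ be the standard basis, let $L=\lceil2\log_2(nd)\rceil$, and define
$$\mathcal A:=\{0\}\cup\{\pm2^\ell e_j:\ 1\le j\le d,\ \ell\in\mathbb Z,\ |\ell|\le L\}.$$
The program of level $t$ is
$$\begin{aligned}
\text{maximize}\quad&\langle\widehat K,M(\pi)\rangle\quad\text{over admissible laws }\pi\text{ on }\mathcal A^{2t},\\
\text{subject to}\quad&M(\pi)\preceq I_d,\qquad\operatorname{Tr}M(\pi)\le m,\\
&\mathbb E_\pi(e_j^Ta_1)^2\le2s\,M(\pi)_{jj}+\frac1{nd},\qquad j=1,\dots,d.
\end{aligned}\tag{5.1}$$
This is a semidefinite program in the entries of $\pi$. Let $\widehat\pi$ be any feasible point whose value is within $1/(nd)$ of the maximum. The estimator $\widehat\Pi$ is the projection onto $m$ leading eigenvectors of $M(\widehat\pi)$. It does not require knowledge of $r$ or $\gamma_m$.

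**Proposition 5.1.** For $1\le t\le s$, some feasible $\pi$ has $M(\pi)=\Pi$. Given $\widehat K$, a point $\widehat\pi$ can be computed in $(d\log(nd))^{O(t)}$ arithmetic operations.

The last constraint in (5.1) is imposed on each coordinate separately, so it survives deletion of the coordinates in $S$. As a result, the noise outside $S\times S$ that does not involve $u_1,\dots,u_m$ contributes only a multiple of the squared error. It affects the required sample size but not the rate, and no refinement stage is needed.

### 5.2 Rate of Convergence

We first state a deterministic bound.

**Theorem 5.2.** Let $1\le t\le s$, $k=\lceil s^2/t\rceil$ and $g=\kappa_m-\kappa_{m+1}$. If $\mathcal N_k(\widehat K-K)\le g/76$, then
$$\|\widehat\Pi-\Pi\|_{\mathsf F}\le\frac{40m}g\|\widehat K-K\|_{[s]}+4\sqrt{\frac1{ndg}+\frac1n}.$$

Together with Theorem 3.1 and Proposition 2.1, this gives the main result.

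**Theorem 5.3.** There is an absolute constant $C$ such that, for every integer $1\le t\le s$, if
$$n\ge\frac C{\gamma_m^2}\left\{\frac{s^2}t\log\Big(1+\frac{tr}{s^2}\Big)+\log\frac1\alpha\right\}, \tag{5.2}$$
then with probability at least $1-\alpha$,
$$\|\widehat\Pi-\Pi\|_{\mathsf F}\le\frac{Cm}{\gamma_m}\sqrt{\frac{s\log(1+r/s)+\log(1/\alpha)}n}.$$
For $m=1$, the same bound holds for $|\sin\angle(\widehat u,u_1)|$, where $\widehat\Pi=\widehat u\widehat u^T$.

**Remark 5.4.** Take $m=1$ and fix $\gamma$ and $\alpha$. At $t=1$, the scaling $s^2\log d$ already becomes $s^2\log(1+r/s^2)$. If $r=O(s^2)$, which holds for every $\Sigma$ when $s\asymp\sqrt d$, then $O(s^2)$ observations suffice. In that case, for any fixed $\varepsilon>0$ and large $s$, a constant level $t$ succeeds with $n=\varepsilon s^2$ in polynomial time. At $t=s$, condition (5.2) matches the sample size that Proposition 4.2 shows to be necessary.

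**Remark 5.5.** We do not claim optimal dependence on $m$. When $\lambda_2/\lambda_1\to0$, the bounds hold but need not be sharp. We also prove no computational lower bound. For evidence of such barriers in the spiked model, see Ding et al. (2019) and d'Orsi et al. (2020).

## A Proofs

We normalize $\lambda_1=1$, so that $\operatorname{Tr}\Sigma=r$. The labels (T1)–(T7) refer to the standard facts stated in Section A.5.

### A.1 Proofs of Results in Section 2

*Proof of Proposition 2.1.* With independent standard Gaussian $Y_i$, we have $\kappa_j=\mathbb E(\lambda_jY_j^2/Q)$, where $Q=\sum_i\lambda_iY_i^2$. Writing $1/Q=\int_0^\infty e^{-xQ}dx$ gives
$$\kappa_j=\lambda_jc_j,\qquad c_j=\int_0^\infty\frac{f(x)}{1+2\lambda_jx}\,dx,\qquad f(x)=\prod_i(1+2\lambda_ix)^{-1/2}\ge e^{-rx}.$$
The $c_j$ are nondecreasing and $\sum_j\lambda_jc_j=1$, so $c_1\le1/r$. Since $(1+y)^{-1}\ge e^{-y}$, we also have $c_1\ge1/(r+2)$ and
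$$\kappa_j-\kappa_{j+1}=\int_0^\infty\frac{(\lambda_j-\lambda_{j+1})f(x)\,dx}{(1+2\lambda_jx)(1+2\lambda_{j+1}x)}\ge\frac{\lambda_j-\lambda_{j+1}}{r+2\lambda_j+2\lambda_{j+1}}\ge\frac{\lambda_j-\lambda_{j+1}}{3r}.\qquad\square$$

### A.2 Proofs of Results in Section 3

Let $N=\lfloor n/2\rfloor$ and $A=\Sigma^{1/2}$. Let $G,G'$ be independent $d\times N$ standard Gaussian matrices, and put $H=AGG'^TA$. We first reduce the problem to $H$.

**Lemma A.1.** For $p\ge2$,
$$r\,\|\mathcal N_k(\widehat K-K)\|_{L_p}\lesssim N^{-1}\big(\|\mathcal N_k(H)\|_{L_p}+\sqrt{Np}+p\big).$$

*Proof.* By Hoeffding's representation, $\widehat K$ is an average over permutations of means of $N$ independent copies of $ZZ^T/\|Z\|^2$. Let $Z_i\sim N_d(0,\Sigma)$ and random signs $\epsilon_i$ all be independent, and put $w_i=r/\|Z_i\|^2$. Minkowski's inequality and symmetrization give
$$r\,\|\mathcal N_k(\widehat K-K)\|_{L_p}\le\frac2N\Big\|\mathcal N_k\Big(\sum_{i\le N}\epsilon_iw_iZ_iZ_i^T\Big)\Big\|_{L_p}.$$
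We split the sum according to whether $w_i\le2$.

By the contraction principle, applied conditionally on the $Z_i$, the terms with $w_i\le2$ contribute at most $2\|\mathcal N_k(\sum_i\epsilon_iZ_iZ_i^T)\|_{L_p}$. Replacing $Z_iZ_i^T$ by $Z_iZ_i^T-\Sigma$ costs $O(\sqrt{Np})$, because $\mathcal N_k(\Sigma)\le2$. By Jensen's inequality, we may then replace $\Sigma$ by $Z_i'Z_i'^T$, where the $Z_i'$ are independent copies. Now
$$\epsilon_i(Z_iZ_i^T-Z_i'Z_i'^T)=U_iV_i^T+V_iU_i^T,\qquad U_i=\frac{Z_i+Z_i'}{\sqrt2},\quad V_i=\epsilon_i\frac{Z_i-Z_i'}{\sqrt2},$$
and $U_i,V_i$ are independent $N_d(0,\Sigma)$ vectors. The sum therefore has the law of $H+H^T$.

The remaining terms $E_i=\epsilon_iw_iZ_iZ_i^T\,\mathbb I(w_i>2)$ are independent and centered, with $\|E_i\|_{\mathsf F}=r\,\mathbb I(\|Z_i\|^2<r/2)$. Since $\|\Sigma\|_{\mathsf F}^2\le r$, (T6) gives $\mathbb P(\|Z_i\|^2<r/2)\le e^{-r/16}$. Thus
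$$\mathbb E\|E_i\|_{\mathsf F}^j\le r^je^{-r/16}\le j!\,16^j\qquad(j\ge2).$$
By (T5) and $\mathcal N_k\le2\|\cdot\|_{\mathsf F}$, these terms contribute $O(\sqrt{Np}+p)$. $\square$

The next lemma is a thresholding bound for arbitrary covariance matrices.

**Lemma A.2.** For $p\ge2$ and $q=\phi(k)+p$, we have $\|\mathcal N_k(H)\|_{L_p}\lesssim\sqrt{Nq}+q$.

*Proof.* Write
$$\omega=\mathbb E\max_{x\in\mathbb S_k}x^TZ,\qquad\rho=\rho(G)=\max_{x\in\mathbb S_k}\|G^TAx\|,\qquad\Lambda=\sqrt{N\phi(k)}+\phi(k).$$

*Step 1: the restricted norm.* Let $Q$ be the sum of the $k$ largest squared coordinates of $Z$, padded with zeros if $k>d$. By convexity,
$$\mathbb Ee^{Q/(4k)}\le1+\frac1k\sum_i\big(\mathbb Ee^{(e_i^TZ)^2/4}-1\big)\le1+\frac rk,$$
because $(1-\Sigma_{ii}/2)^{-1/2}\le1+\Sigma_{ii}$. Hence $\omega^2\le\mathbb EQ\le4\phi(k)$. The function $\rho$ is $1$-Lipschitz in $G$, so (T1) and (T2) give
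$$\|\rho\|_{L_p}\lesssim\sqrt N+\sqrt{\phi(k)}+\sqrt p. \tag{A.1}$$
The set $G^TA\mathbb S_k$ has radius $\rho$ and expected Gaussian width at most $\sqrt N\omega$. The set $A\mathbb S_k$ has radius at most $1$ and width $\omega$. Applying (T2) conditionally on $G$ yields
$$\mathbb E\|H\|_{[k]}\lesssim\omega\,\mathbb E\rho+\sqrt N\omega\lesssim\Lambda. \tag{A.2}$$

*Step 2: $\mathbb E\mathcal N_k(H)\lesssim\Lambda$.* If $k\ge r$, this follows from $\mathcal N_k(H)\le2\|H\|_{[d]}$, from (A.2) with $d$ in place of $k$, and from $\phi(d)\le r\lesssim\phi(k)$. Assume now that $k<r$, so that $k\lesssim\phi(k)$.

Let $J=\{i:\Sigma_{ii}>1/r\}$, so $|J|\le r^2$. Let $H^\circ$ agree with $H$ on $J\times J$ and vanish elsewhere. We have
$$\mathbb EH_{ij}^6\lesssim N^3\Sigma_{ii}^3\Sigma_{jj}^3,\qquad\sum_{i\notin J}\Sigma_{ii}^3\le\frac1r,\qquad\sum_j\Sigma_{jj}^3\le r.$$
Summing sixth moments over $(i,j)\notin J\times J$ gives
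$$\sqrt k\,\mathbb E\|H-H^\circ\|_{\max}\lesssim\sqrt{kN}\lesssim\Lambda.$$
This settles the case $J=\emptyset$. Otherwise, soft-threshold $H^\circ$ at the random level $\tau=\|H\|_{[k]}/\sqrt k$:
$$F_{ij}=(H^\circ_{ij}-\tau)_+-(-H^\circ_{ij}-\tau)_+ .$$
Then $\sqrt k\|H^\circ-F\|_{\max}\le\|H\|_{[k]}$. It remains to show that $\mathbb E\|F\|_2\lesssim\Lambda$.

Fix $G$. The matrix $F$ is an odd Lipschitz function of $G'$, so it has mean zero. Let a dot denote the derivative in $G'$ along an independent copy $G''$. By (T3), $\mathbb E\|F\|_2\le\frac\pi2\mathbb E\|\dot F\|_2$. For Lipschitz $f$, we have $\nabla f_+=\mathbb I(f>0)\nabla f$ almost everywhere. Hence, almost surely,
$$\dot F=B\circ\dot H-\dot\tau\,B\circ\operatorname{sign}(H),\qquad B_{ij}=\mathbb I(|H_{ij}^\circ|>\tau),\qquad\dot H=AGG''^TA.$$

By the choice of $\tau$, every row and column of $B$ has fewer than $k$ ones. Thus $\|B\circ\operatorname{sign}(H)\|_2\le k$. Also $\tau$ is $(\rho/\sqrt k)$-Lipschitz in $G'$. So the second term of $\dot F$ has expected norm at most $\rho\sqrt k$.

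For the first term, fix $G'$ as well. For any matrix $Y$, the columns of $B\circ Y$ are $k$-sparse, so
$$\operatorname{Var}\langle Y,B\circ\dot H\rangle=\|G^TA(B\circ Y)A\|_{\mathsf F}^2\le\rho^2\|B\circ Y\|_{\mathsf F}^2 .$$
Let $\Gamma$ be a $d\times d$ standard Gaussian matrix. The display shows that $\rho B\circ\Gamma$ has the law of $B\circ\dot H$ plus an independent centered Gaussian matrix. By Jensen's inequality, (T4) and (1.2),
$$\mathbb E_{G''}\|B\circ\dot H\|_2\le\rho\,\mathbb E_\Gamma\|B\circ\Gamma\|_2\lesssim\rho\big(\sqrt k+\sqrt{\log|J|}\big)\lesssim\rho\sqrt{\phi(k)}.$$
Averaging over $G$ and $G'$ gives $\mathbb E\|F\|_2\lesssim\sqrt{\phi(k)}\,\mathbb E\rho\lesssim\Lambda$.

*Step 3: higher moments.* Let $Y$ be an $N\times d$ matrix with columns $y_j$. The $k$ entries of $AGy_j$ largest in magnitude have Euclidean norm at most $\rho\|y_j\|$. Each other entry has magnitude at most $\rho\|y_j\|/\sqrt k$. Splitting every column in this way, and using $\|AGY\|_{[k]}\le\rho\|Y\|_2$, we get
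$$\mathcal N_k(AGY)\le3\rho(G)\|Y\|_{\mathsf F}.$$
So $\mathcal N_k(H)$ is $3\rho(G)$-Lipschitz in $G'$. By transposition it is $3\rho(G')$-Lipschitz in $G$, and therefore $\mathbb E[\mathcal N_k(H)\mid G]$ is $3\mathbb E\rho$-Lipschitz in $G$. Two applications of (T1), followed by (A.1), give
$$\|\mathcal N_k(H)\|_{L_p}\lesssim\Lambda+\sqrt p\,\|\rho\|_{L_p}\lesssim\sqrt{Nq}+q.\qquad\square$$

*Proof of Theorem 3.1.* Apply Lemmas A.1 and A.2 with $p=2+\log(1/\alpha)$, and note that $\phi(k)\ge\log2$. By Markov's inequality, a random variable exceeds $e$ times its $L_p$ norm with probability at most $e^{-p}\le\alpha$. $\square$

Corollary 3.1 follows from Theorem 4.1 with $s=d$, since $\phi(d)\le r$.

### A.3 Proofs of Results in Section 4

*Proof of Theorem 4.1.* Let $\sigma=|\sin\angle(\widehat u_s,u_1)|$. The matrix $D=\widehat u_s\widehat u_s^T-u_1u_1^T$ has nuclear norm $2\sigma$ and at most $2s$ nonzero rows and columns. Since $\langle\widehat K,D\rangle\ge0$,
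$$(\kappa_1-\kappa_2)\sigma^2\le-\langle K,D\rangle\le\langle\widehat K-K,D\rangle\le2\sigma\|\widehat K-K\|_{[2s]}.$$
If $\phi(s)+\log(1/\alpha)\le n$, apply Proposition 2.1 and Theorem 3.1 with $k=2s$. Otherwise the claim follows from $\sigma\le1$. $\square$

*Proof of Proposition 4.2.* Put $p=\lfloor r_0\rfloor$, $j=(s\wedge p)-1$ and $b=\lfloor(p-1)/j\rfloor$. Take $j$ disjoint blocks of $b$ coordinates in $\mathbb R^{p-1}$. Consider the unit vectors with one entry $\pm j^{-1/2}$ in each block. The Gilbert–Varshamov bound for $2b$ letters gives a set $\mathcal V$ of them with pairwise squared distances at least $1/2$ and
$$\log|\mathcal V|\gtrsim j\log(2b)\gtrsim s\log(1+r_0/s).$$
For the last inequality, if $s\le p$ use $j\ge s/2$ and $1+r_0/s\le(2b)^2$. If $s>p$, use $j\ge r_0/3$.

Let $\varepsilon^2=\min\{1/2,\ \log|\mathcal V|/(64n\gamma_0^2)\}$. For $v\in\mathcal V$, put
$$u_v=(\sqrt{1-\varepsilon^2},\varepsilon v),\qquad\Sigma_v=(1-\gamma_0)I_p+\gamma_0u_vu_v^T,$$
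padded with zeros to dimension $d$. These matrices belong to the class. For $v\ne v'$, the sine $\sigma$ of the angle between $u_v$ and $u_{v'}$ lies in $[\varepsilon/2,2\varepsilon]$. The Kullback–Leibler divergence between the two samples is
$$\frac{n\gamma_0^2\sigma^2}{2(1-\gamma_0)}\le\frac{\log|\mathcal V|}{16}.$$
By Fano's inequality, or Pinsker's if $|\mathcal V|=2$, every estimator has error at least $\varepsilon/4$ with probability at least $c$ under some $\Sigma_v$. $\square$

### A.4 Proofs of Results in Section 5

#### A.4.1 Proof of Proposition 5.1

Let $x=\sqrt m\,u_l$ with $l\le m$. Let $c_j$ be the smallest number $2^\ell$, $|\ell|\le L$, with $c_j\ge s|x_j|$. Define $a=\operatorname{sign}(x_j)c_je_j$ with probability $|x_j|/c_j\le1/s$ for each $j\in S$, and $a=0$ otherwise. Then
$$\mathbb Ea=x,\qquad\mathbb E(e_j^Ta)^2=c_j|x_j|\le2sx_j^2+4^{-L}.$$
Choose $l$ uniformly and then draw $2t$ independent copies of $a$. The resulting law is feasible and has $M(\pi)=\Pi$.

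The program has size $|\mathcal A|^{O(t)}$ with $|\mathcal A|=O(d\log(nd))$, and its feasible set is bounded. To apply the ellipsoid method, we exhibit an interior point.

Let $\pi_0$ be the law of $2t$ draws from a Pólya urn that starts with one ball of each letter of $\mathcal A$. Then
$$[\pi_0(a,a',b)]_{a,a'}=c_b\big(hh^T+\operatorname{diag}h\big),$$
where $h_a$ is one plus the number of occurrences of $a$ in $b$, and $c_b\ge(|\mathcal A|+2t)^{-2t}$. Mix $\pi_0$, with weight $4^{-L}/(2nd)$, and the point mass at $(0,\dots,0)$. The mixture has $\mathbb E\|a_1\|^2\le1/(2nd)$. It therefore satisfies every scalar and matrix inequality with slack at least $(nd)^{-O(t)}$.

So the feasible set contains an explicit ball of radius $(nd)^{-O(t)}$ in the affine space of symmetric arrays of total mass one. The ellipsoid method (Grötschel, Lovász and Schrijver, 1988) then finds $\widehat\pi$ in the stated time. $\square$

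#### A.4.2 Proof of Theorem 5.2

We use two consequences of admissibility. First, it is preserved when the same map is applied to every $a_l$. Secondly, let $\mathcal B$ be any collection of the vectors other than $a_l$ and $a_{l'}$, where $l\ne l'$, and let $\bar a=\mathbb E[a_l\mid\mathcal B]$. Then
$$\mathbb E[a_la_{l'}^T\mid\mathcal B]\succeq\bar a\bar a^T\succeq0. \tag{A.3}$$
Indeed, $\mathbb E[f(a_l)f(a_{l'})\mid\mathcal B]\ge0$ for every function $f$. For each value of $\mathcal B$, take $f(a)=v^T(a-\bar a)$.

The following lemma is the central step.

**Lemma A.3.** Let $1\le t\le s$ and let $k\ge s^2/t$ be an integer. Let $(a_1,\dots,a_{2t})$ be admissible and $1$-sparse, with $M=\mathbb Ea_1a_2^T$. Suppose that $\operatorname{Tr}M\le\eta^2$ and $\mathbb E\|a_1\|^2\le2s\eta^2$. Then, for every $W\in\mathbb R^{d\times d}$:

(a) $|\langle W,M\rangle|\le28\,\mathcal N_k(W)\,\eta^2$.

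(b) $\|W_SM^{1/2}\|_{\mathsf F}\le4\,\mathcal N_k(W)\,\eta$, where $W_S$ consists of the rows in any set $S$ with $|S|\le s$.

(c) $\sum_{i,j}|M_{ij}|\le2s\eta^2$.

*Proof.* The $\ell_1$ and $\ell_2$ norms agree on $1$-sparse vectors. So $\sum_{i,j}|M_{ij}|\le\mathbb E\|a_1\|\|a_2\|\le2s\eta^2$, which is (c).

For (a) and (b), assume $\mathcal N_k(W)=1$. Put $\theta=k^{-1/2}$ and note that $t\le s\le k$. Call a matrix $R$ *flat* if $\|R\|_{\max}\le\theta$ and $\|R\|_{[k]}\le1$. In the optimal decomposition $W=W'+W''$, the matrix $W'$ is flat and $\|W''\|_2\le1$. The part $W''$ contributes at most $\eta^2$ to (a) and $\eta$ to (b). It remains to treat $W'$.

*Step 1: reduction to $k$ rows.* Let $R$ be flat and let $v_1,\dots,v_t$ be $1$-sparse. Define
$$w=\sum_lv_l,\qquad\nu=\Big(\|w\|^2+\sum_l\|v_l\|^2\Big)^{1/2},\qquad\chi_i=\min\Big\{1,\frac{\theta\nu}{|(Rw)_i|}\Big\},$$
with $\chi_i=1$ if $(Rw)_i=0$. Define $w',\nu',\chi'$ in the same way after replacing $v_1$ by $0$. Put $D=I_d-\operatorname{diag}(\chi')$.

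The matrix $D$ does not depend on $v_1$, and its entries lie in $[0,1]$. It has fewer than $k$ nonzero entries. Indeed, $D_{ii}\ne0$ forces $|(Rw')_i|>\theta\|w'\|$, while $w'$ is $k$-sparse and $\|R\|_{[k]}\le1$.

Next we compare $\chi$ with $\chi'$. Let $h_i=\max\{\theta\nu,|(Rw)_i|\}$, so that $\chi_ih_i=\theta\nu$, and define $h_i'$ likewise. We have $|\nu-\nu'|\le\sqrt2\|v_1\|$ and $\|Rv_1\|_\infty\le\theta\|v_1\|$. Hence $|h_i-h_i'|\le\sqrt2\theta\|v_1\|$. For $v_1\ne0$, this gives
$$|\chi_i-\chi_i'|=\frac{|\theta(\nu-\nu')-\chi_i'(h_i-h_i')|}{h_i}\le\frac{3\|v_1\|}\nu. \tag{A.4}$$

Now let $b,v_1,\dots,v_t$ be members of the admissible sequence with distinct indices. Allow the flat matrix $R$ to depend on the members other than $v_1,\dots,v_t$. Given $(b,R)$, the $v_l$ are exchangeable, and $\chi$ and $\nu$ are symmetric in them. Therefore
$$|\mathbb E\,b^T\operatorname{diag}(\chi)Rv_1|=\frac1t|\mathbb E\,b^T\operatorname{diag}(\chi)Rw|\le\frac\theta t\,\mathbb E\|b\|\nu.$$
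By (A.4), with the convention $0/0=0$,
$$|\mathbb E\,b^T\operatorname{diag}(\chi'-\chi)Rv_1|\le3\theta\,\mathbb E\frac{\|b\|\|v_1\|^2}\nu=\frac{3\theta}t\,\mathbb E\frac{\|b\|\sum_l\|v_l\|^2}\nu\le\frac{3\theta}t\,\mathbb E\|b\|\nu.$$
Moreover, $\mathbb E\|b\|^2\le2s\eta^2$ and
$$\mathbb E\nu^2=2t\,\mathbb E\|a_1\|^2+t(t-1)\operatorname{Tr}M\le5st\eta^2.$$
Adding the two bounds and using the Cauchy–Schwarz inequality,
$$|\mathbb E\,b^TRv_1-\mathbb E\,b^TDRv_1|\le4\sqrt{\frac{10s^2}{kt}}\,\eta^2\le13\eta^2. \tag{A.5}$$

*Step 2: proof of (a).* We have $\langle W',M\rangle=\mathbb E\,a_{t+1}^TW'a_1$. Apply (A.5) with $b=a_{t+1}$, $R=W'$ and $(v_l)=(a_1,\dots,a_t)$. Up to an error of $13\eta^2$, this replaces $\langle W',M\rangle$ by
$$\mathbb E\,a_{t+1}^TD_1W'a_1=\mathbb E\,a_1^T(W'^TD_1)a_{t+1},$$
where $D_1$ depends only on $a_2,\dots,a_t$.

The matrix $W'^TD_1$ is flat. Apply (A.5) to it, with $b=a_1$ and $(v_l)=(a_{t+1},\dots,a_{2t})$. Up to a further $13\eta^2$, we obtain
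$$\mathbb E\,a_1^T(D_2W'^TD_1)a_{t+1}.$$
The middle matrix depends on neither $a_1$ nor $a_{t+1}$, and its spectral norm is at most $\|W'\|_{[k]}\le1$. Condition on the other $2t-2$ vectors and use (A.3). The expectation is at most $\operatorname{Tr}M\le\eta^2$ in absolute value. Thus $|\langle W',M\rangle|\le27\eta^2$, which proves (a).

*Step 3: proof of (b).* Put $y_l=W_S'a_l$ and $Q=\mathbb E\,y_1^Ty_2=\|W_S'M^{1/2}\|_{\mathsf F}^2$. Flatness gives
$$\mathbb E\|y_1\|^2\le s\theta^2\cdot2s\eta^2\le2t\eta^2.$$
If $t=1$, it follows that $Q\le2\eta^2$.

If $t\ge2$, let $\bar y=(y_3+\dots+y_{t+2})/t$ and $\bar a=\mathbb E[a_1\mid a_3,\dots,a_{t+2}]$. Then $\mathbb E\|\bar y\|^2\le2\eta^2+Q$, and so
$$Q=\mathbb E\,y_1^T\bar y=\mathbb E\,(W_S'\bar a)^T\bar y\le\tfrac12\mathbb E\|W_S'\bar a\|^2+\tfrac12(2\eta^2+Q).$$
By (T7), $\|W_S'\bar a\|\le\|\bar a\|+\|\bar a\|_1/\sqrt s$. We have $\mathbb E\|\bar a\|^2\le\eta^2$ by (A.3), and $\mathbb E\|\bar a\|_1^2\le2s\eta^2$ by Jensen's inequality. Hence
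$$Q\le\{(1+\sqrt2)^2+2\}\eta^2\le9\eta^2,$$
which proves (b). $\square$

*Proof of Theorem 5.2.* Put
$$W=\widehat K-K,\quad\Delta=\mathcal N_k(W),\quad M=M(\widehat\pi),\quad\delta^2=m-\langle\Pi,M\rangle,\quad\eta^2=\delta^2+1/n.$$
By the constraints, $\Pi-\Pi M\Pi$ is positive semidefinite with trace $\delta^2$, and $\langle I_d-\Pi,M\rangle\le\delta^2$. Since $\Pi$ is a spectral projection of $K$, it follows that $\langle K,\Pi-M\rangle\ge g\delta^2$. Proposition 5.1 and the near-optimality of $\widehat\pi$ then give
$$g\delta^2\le\langle W,M-\Pi\rangle+\frac1{nd}. \tag{A.6}$$

Let $P$ be the coordinate projection onto $S$, so that $\Pi\preceq P$. With the data held fixed, take an auxiliary vector $x\sim N_d(0,M)$ and write
$$x=x_0+y+z,\qquad x_0=\Pi x,\quad y=(P-\Pi)x,\quad z=(I_d-P)x.$$
Then $\mathbb E\|x_0\|^2\le m$ and $\mathbb E\|y\|^2+\mathbb E\|z\|^2\le\delta^2$.

Under $\widehat\pi$, the vectors $(I_d-P)a_l$ form an admissible sequence with matrix $M_z=\mathbb Ezz^T$. Summing the last constraint of (5.1) over $j\notin S$ gives
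$$\mathbb E\|(I_d-P)a_1\|^2\le2s\delta^2+1/n\le2s\eta^2.$$
So Lemma A.3 applies to $M_z$. Now expand
$$\langle W,M-\Pi\rangle=\langle W,\Pi M\Pi-\Pi\rangle+\mathbb Ey^TWy+\mathbb Ez^TWz+2\mathbb Ey^TWz+2\mathbb Ex_0^TWy+2\mathbb Ex_0^TWz .$$

The first two terms involve only the block $S\times S$, and each is at most $\|W\|_{[s]}\delta^2\le\Delta\eta^2$. The third is at most $28\Delta\eta^2$ by Lemma A.3(a). The fourth is at most $8\Delta\eta^2$ by Lemma A.3(b), since $y$ is supported on $S$. The fifth is at most $2\sqrt m\|W\|_{[s]}\eta$.

The last term equals $2\sum_{l\le m}u_l^TWh_l$, where $h_l=\mathbb E(u_l^Tx)z$. Since $\mathbb E(u_l^Tx)^2\le1$, we have $v^Th_l\le(v^TM_zv)^{1/2}$ for all $v$. Taking unit vectors $v$ gives $\|h_l\|\le\eta$. Taking sign vectors and using Lemma A.3(c) gives $\|h_l\|_1\le\sqrt{2s}\,\eta$. By (T7), the last term is at most $2(1+\sqrt2)m\|W\|_{[s]}\eta$.

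Substituting these bounds into (A.6),
$$g\eta^2\le38\Delta\eta^2+7m\|W\|_{[s]}\eta+\frac1{nd}+\frac gn .$$
Since $38\Delta\le g/2$, this yields
$$\eta\le\frac{14m}g\|W\|_{[s]}+\sqrt{\frac2{ndg}+\frac2n}.$$

Finally, $\operatorname{Tr}M^2\le m$ implies $\|M-\Pi\|_{\mathsf F}^2\le2\delta^2$. Among projections of rank $m$, $\widehat\Pi$ is nearest to $M$ in Frobenius norm. Hence $\|\widehat\Pi-\Pi\|_{\mathsf F}\le2\|M-\Pi\|_{\mathsf F}\le2\sqrt2\,\eta$, and the theorem follows. $\square$

#### A.4.3 Proof of Theorem 5.3

Proposition 2.1 gives $g\ge\gamma_m/(3r)$. Apply Theorem 3.1 at the levels $k=\lceil s^2/t\rceil$ and $s$, each with failure probability $\alpha/2$. We have $\phi(s)\le\phi(k)\le2\phi(s^2/t)$. So if the constant in (5.2) is large enough, then with probability at least $1-\alpha$,
$$\mathcal N_k(\widehat K-K)\le\frac g{76},\qquad\|\widehat K-K\|_{[s]}\lesssim\frac1r\sqrt{\frac{\phi(s)+\log(1/\alpha)}n}.$$
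Now apply Theorem 5.2. Since $r\le d$ and $\gamma_m\le1$, its second term is at most $8/\sqrt{n\gamma_m}\lesssim\gamma_m^{-1}\sqrt{\phi(s)/n}$. For $m=1$, use $\|\widehat\Pi-\Pi\|_{\mathsf F}=\sqrt2\,|\sin\angle(\widehat u,u_1)|$. $\square$

### A.5 Auxiliary Lemmas

Symmetrization and the contraction principle are Lemma 6.3 and Theorem 4.4 of Ledoux and Talagrand (1991). Below, $G$ and $G'$ are independent standard Gaussian arrays, and $p\ge2$.

**(T1)** *Gaussian concentration.* If $f$ is real-valued and $\ell$-Lipschitz, then $\|f(G)-\mathbb Ef(G)\|_{L_p}\lesssim\ell\sqrt p$.

**(T2)** *Chevet's inequality* (Vershynin, 2018, Theorem 8.7.1). Let $T_1,T_2$ be bounded sets with radii $R_i=\sup_{x\in T_i}\|x\|$ and Gaussian widths $\omega_i$. Then $\mathbb E\sup_{x\in T_1,y\in T_2}x^TGy\lesssim R_1\omega_2+R_2\omega_1$.

**(T3)** *The Maurey–Pisier inequality* (Pisier, 1986, Theorem 2.2). If $f$ is Lipschitz with values in a finite-dimensional normed space, then $\mathbb E\|f(G)-\mathbb Ef(G)\|\le\frac\pi2\mathbb E\|Df(G)[G']\|$.

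**(T4)** (Bandeira and van Handel, 2016, Theorem 3.1). If $B$ is a $j\times j$ zero-one matrix with at most $k$ ones in each row and column, then $\mathbb E\|B\circ G\|_2\lesssim\sqrt k+\sqrt{\log j}$.

**(T5)** *Bernstein's inequality in Hilbert space* (Pinelis and Sakhanenko, 1985), in moment form. If $E_1,\dots,E_N$ are independent and centered, and $\mathbb E\|E_i\|^j\le j!\,b^j$ for all integers $j\ge2$, then $\|\sum_iE_i\|$ has $L_p$ norm at most $Cb(\sqrt{Np}+p)$.

**(T6)** (Laurent and Massart, 2000, Lemma 1). For $Z\sim N_d(0,\Sigma)$ and $x>0$, $\mathbb P(\|Z\|^2\le\operatorname{Tr}\Sigma-2\|\Sigma\|_{\mathsf F}\sqrt x)\le e^{-x}$.

**(T7)** Every vector $v$ is a sum of $s$-sparse vectors whose norms add up to at most $\|v\|+\|v\|_1/\sqrt s$. To see this, sort the entries by decreasing magnitude and cut them into blocks of size $s$. The norm of each block after the first is at most $s^{-1/2}$ times the $\ell_1$ norm of the preceding block.
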